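# Euclidean Distance Matrix Completion with Outliers: A Single Missing Node Determines the Sharp Threshold on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\ell_1$ semidefinite relaxation of network localization when all positions are unknown and a constant fraction of the measured distances are outliers. We prove, under geometric and spectral regularity conditions, that the whole network is asymptotically as robust as the least robust of its single missing node problems. We apply this to uniformly random nodes in fixed dimension $r\ge2$, where pairs within radio range are measured and corrupted independently and an adversary chooses the corrupted values. The relaxation corrects any fraction of outliers below one half once the mean degree exceeds $c\log n$, and we determine the sharp constant $c$. With one added linear term, it corrects any fraction below one of overestimated distances. With that term tuned, the degree required is optimal among all methods up to a factor depending only on $r$. For unit disk networks with arbitrary outlier values, we also find the exact threshold for recovery by any method.

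**Keywords:** sensor network localization, Euclidean distance matrix completion, outliers, semidefinite programming, facial reduction, random geometric graphs.

**AMS subject classifications:** 90C22, 15A83, 60D05, 62F35

## 1 Introduction

This paper concerns *Euclidean distance matrix completion with outliers*. Some distances between $n$ nodes in $\mathbb R^r$ are measured, an unknown subset of the measurements is grossly wrong, and the nodes are to be located up to a rigid motion. In a wireless network, a blocked line of sight gives a *long* outlier, which overestimates the distance. A faulty or hostile device gives a *wild* outlier, which can have any value.

Sremac, Wang, Wolkowicz and Pettersson [18] treat the case of one unknown node. In their Section 3.1.5 they detect outliers by minimizing an $\ell_1$ norm over a face of the semidefinite cone. They observe numerically that the cone constraint helps considerably. For theory they appeal to a restricted isometry property, which ignores that constraint and cannot be checked in practice. With many unknown nodes, the corresponding program is the standard relaxation of Biswas and Ye [4]. We ask how many outliers it corrects, and find that the single node problem already contains the answer.

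For exact data this relaxation was analyzed by So and Ye [17]. Javanmard and Montanari [12] treat a related program on random geometric graphs with uniformly bounded noise. Ekambaram, Fanti and Ramchandran [8] allow large errors, and prove exact recovery by a semidefinite program when the graph is *non-contractible*. Results on robust matrix completion [5, 6] sample from the whole matrix, and so do not cover limited radio range. Gaussian rank one measurements with outliers are treated in [15], and worst-case approximation of corrupted distance data in [9]. We know of no earlier sharp threshold for correcting outliers among incomplete distances.

Our first result is deterministic. Suppose that the nodes are locally well spread and that the pattern of measurements and outliers is spectrally close to its average. If each node can be located with margin $\delta$ when all the others are known, then the network can be located with nearly the same margin when none is known (Theorem 3.5).

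We then consider uniformly random nodes in fixed dimension $r\ge2$, with degree about $c\log n$ and either fixed or shrinking range. Each measurement is independently correct, long or wild, with probabilities $q_0,q_L,q_W$. An adversary who sees everything chooses the outlier values.

- If $q_L+q_W<1/2$, the relaxation is exact with high probability for $c>c_{\rm sdp}$ and not for $c<c_{\rm sdp}$. The constant is given by a finite-dimensional formula involving a single node. With a suitable linear term in the objective, this holds whenever $q_W<q_0$. Above the threshold, the distances within range are also stable under noise (Theorem 4.2).
- No method recovers reliably if $q_W\ge q_0$, or if $c$ is below an explicit constant $c_{\rm low}$. With the linear term tuned, $c_{\rm sdp}/c_{\rm low}$ is bounded in terms of $r$ alone. If all pairs within range are measured and $q_L=0$, then $c_{\rm low}$ is the exact threshold for recovery (Theorem 4.5).

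For example, in the unit square with range $\rho$, all pairs within range measured, and wild outliers of probability $q<1/2$, the threshold for recovery by any method is
$$\pi n\rho^2\sim\frac{\log n}{(\sqrt{1-q}-\sqrt q)^2}.$$

The principle that a single vertex obstructs exact recovery is known for discrete labels, e.g., [1, 2, 11]. Moves of one point also enter the recent landscape analysis of complete, exact distance data in [19]. Here the unknowns are continuous, and the signs of the errors depend on the sample. We therefore bound the objective on the whole feasible set instead of constructing a dual certificate.

### 1.1 Outline

Section 2 characterizes exact recovery for the network and for one node. Section 3 passes from one node to the network. Section 4 derives the thresholds for random networks.

### 1.2 Preliminaries

Let $\mathcal S^n_+$ be the positive semidefinite cone and $e$ the vector of ones. Let $\mathcal S_C$ be the space of symmetric matrices with $Xe=0$. The Lindenstrauss mapping
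$$\mathcal K(X)_{ij}:=X_{ii}+X_{jj}-2X_{ij}$$
is injective on $\mathcal S_C$. We write $\|\cdot\|_2$ for the spectral norm, $\mathbb B$ for the closed unit ball of $\mathbb R^r$, and $\omega_r$ for its volume. An event holds *with high probability*, w.h.p., if its probability tends to one as $n\to\infty$.

We use the following bound [3, Corollary 3.12 and Remark 3.13]. Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $|Y_{ij}|\le b$ and $\max_i\sum_j\mathbb E Y_{ij}^2\le v$. Then, for a universal constant $C_0$ and all $t\ge 0$,
$$\mathbb P\big(\|Y\|_2\ge C_0\sqrt v+t\big)\le n\exp\big(-t^2/(C_0b^2)\big).\tag{1.1}$$

## 2 SDP Formulation

Let $p_1,\dots,p_n\in\mathbb R^r$ be the nodes, $\bar X$ their centered Gram matrix, and $\bar D:=\mathcal K(\bar X)$. Let $E$ be the set of measured unordered pairs. Each $ij\in E$ has a hidden label $\ell_{ij}\in\{0,L,W\}$, meaning inlier, long or wild. The data are
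$$D_{ij}=\bar D_{ij}+\Delta_{ij}+\xi_{ij},\qquad ij\in E,$$
where $\xi$ is noise. The gross error $\Delta$ is *admissible* if it vanishes on inliers and is nonnegative on long pairs. For $\tau\in(-1,1)$ we consider
$$\boxed{(\textbf{L1SDR})\qquad \min_{X\in\mathcal S^n_+\cap\mathcal S_C}\ \sum_{ij\in E}\Big(|\mathcal K(X)_{ij}-D_{ij}|+\tau\,\mathcal K(X)_{ij}\Big).}$$
For $\tau=0$ this is the anchor-free form of the relaxation in [4]. For other $\tau$ the loss is, up to constants, the quantile loss of [13]. There is no rank constraint. We call **L1SDR** *exact* if, for $\xi=0$ and every admissible $\Delta$, its unique minimizer is $\bar X$.

An *error matrix* is a matrix $H=\mathcal K(X)-\bar D$ with $X$ feasible. Define
$$\phi_0(t):=|t|+\tau t,\qquad \phi_L(t):=-t+\tau t,\qquad \phi_W(t):=-|t|+\tau t.$$
Put $\phi_{ij}:=\phi_{\ell_{ij}}$ for $ij\in E$, put $\phi_{ij}:=0$ otherwise, and let
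$$\Phi(H):=\sum_{ij\in E}\phi_{ij}(H_{ij}).$$

**Lemma 2.1.** *The following hold.*

1. *The error matrix of any minimizer satisfies $\Phi(H)\le2\sum_{ij\in E}|\xi_{ij}|$.*
2. ***L1SDR** is exact if, and only if, $\Phi(H)>0$ for every nonzero error matrix $H$.*

*Proof.* For $\xi=0$, the pair $ij$ contributes $|H_{ij}-\Delta_{ij}|-|\Delta_{ij}|+\tau H_{ij}$ to the objective at $X$ minus the objective at $\bar X$. This is at least $\phi_{ij}(H_{ij})$. Equality holds for all pairs if $\Delta_{ij}=H_{ij}$ on wild pairs and $\Delta_{ij}=\max\{H_{ij},0\}$ on long pairs. This proves Item 2. Noise changes each contribution by at most $2|\xi_{ij}|$, which proves Item 1. □

### 2.1 A Single Missing Node

If every node except $i$ is known, the program becomes
$$\min_{\alpha\ge\|x\|^2}\ \sum_{j:\,ij\in E}\big(|z_j-D_{ij}|+\tau z_j\big),\qquad z_j:=\alpha-2x^Tp_j+\|p_j\|^2.\tag{2.1}$$
For $\tau=0$ this is problem (3.35) of [18] with the distances between sensors held fixed. We call node $i$ *locatable* if, for $\xi=0$ and every admissible $\Delta$, the unique solution is $(x,\alpha)=(p_i,\|p_i\|^2)$. For an affine function $g$ on $\mathbb R^r$, let
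$$Z_i(g):=\sum_j\phi_{ij}(g(p_j)).$$

**Lemma 2.2.** *The following hold.*

1. *Node $i$ is locatable if, and only if, $Z_i(g)>0$ for all affine $g$ with $g(p_i)>0$.*
2. *If **L1SDR** is exact and the nodes other than $i$ affinely span $\mathbb R^r$, then $i$ is locatable.*

*Proof.* The formula $g(p)=\alpha-\|p_i\|^2-2(x-p_i)^Tp$ is a bijection between pairs $(x,\alpha)$ and affine functions. It gives $z_j-\bar D_{ij}=g(p_j)$, and the constraint becomes $g(p_i)\ge\|\nabla g\|^2/4$. The positive multiples of nonzero feasible functions are therefore exactly the functions with $g(p_i)>0$. Item 1 now follows as in Lemma 2.1.

For Item 2, take a nonzero feasible $g$ and move node $i$ to $(x,\sqrt{\alpha-\|x\|^2})\in\mathbb R^{r+1}$. The resulting error matrix is nonzero and has $\Phi(H)=Z_i(g)$. □

Without the cone constraint, Item 1 would involve every $g\neq0$. If $\tau=0$ and all outliers are wild, then $Z_i$ is even and the constraint can only break ties. Long outliers destroy this symmetry, and they are the kind used in the experiments of [18].

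## 3 From One Node to the Network

Fix a range $\rho>0$ and numbers $m>0$, $s\in(0,1]$ and $K\ge1$, and put $d:=sm$. Here $m$ stands for the typical number of nodes within range of a node, and $s$ for the fraction of those that are measured. In this section $C$ denotes constants that depend only on $r$ and $K$.

Write $i\sim j$ if $i\ne j$ and $\|p_i-p_j\|\le\rho$. All measured pairs satisfy $i\sim j$. Let $R$ be the adjacency matrix of this relation, and set
$$|H|_\rho:=\sum_{i<j,\ i\sim j}|H_{ij}|.$$
Two sets of nodes are *in range* if every node of one is within $\rho$ of every node of the other. A *frame* is a set of at least $m/K$ nodes that is in range of itself and whose empirical covariance matrix is $\succeq\rho^2I/K$. Finally, define symmetric matrices $B,B'$ by $\phi_{ij}(t)=B_{ij}|t|+B'_{ij}t$.

**Assumption 3.1.**

1. *Every ball of radius $\rho$ contains at most $Km$ nodes, and every node lies in at most $Kd$ measured pairs.*
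2. *The graph of $R$ is connected. Whenever $\|p_i-p_j\|\le3\rho$, including $i=j$, there are frames $F_1,\dots,F_l$, $1\le l\le K$, such that consecutive sets in $\{i\},F_1,\dots,F_l,\{j\}$ are in range.*
3. *There are numbers $|\sigma'|<\sigma\le1$ and $\eta>0$ with*
$$\|B-s\sigma R\|_2\le\eta d,\qquad \|B'-s\sigma'R\|_2\le\eta d.$$

### 3.1 Decomposing an Error Matrix

For sets $S,T$ of nodes, let $[S,T]$ be the average of $|H_{ij}|$ over $S\times T$. We write $i$ for $\{i\}$. The next lemma tests $X$ on affine dependencies among the nodes, as the exposing vectors of facial reduction do [7, 18]. It is the only place in this section where $X\succeq0$ is used.

**Lemma 3.2.** *Let $H$ be an error matrix and $F$ a frame with mean $\bar p$. There are affine functions $g_i$ and vectors $w_i$ such that, for all $i,j$,*
$$H_{ij}=g_i(p_j)+g_j(p_i)-w_i^Tw_j,\qquad 2g_i(p_i)=\|w_i\|^2.\tag{3.1}$$
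*If $p,p_i,p_j$ are within $\lambda\rho$ of $\bar p$, then*
$$|g_i(p)|\le(1+K\lambda)^2\big([i,F]+[F,F]\big),\tag{3.2}$$
$$|H_{ij}|\le2(1+K\lambda)^2\big([i,F]+[j,F]+2[F,F]\big).\tag{3.3}$$

*Proof.* Let $\Sigma$ be the covariance of $F$. Define $b(p)\in\mathbb R^n$, supported on $F$, by
$$b(p)_k:=\frac{1+(p-\bar p)^T\Sigma^{-1}(p_k-\bar p)}{|F|}.$$
Then $\sum_kb(p)_k=1$ and $\sum_kb(p)_kp_k=p$. Hence $v_i:=e_i-b(p_i)$ satisfies $e^Tv_i=0$ and $\bar Xv_i=0$, so that $v_i^THv_j=-2v_i^TXv_j$. Set
$$w_i:=(2X)^{1/2}v_i,\qquad g_i(p):=\big(e_i-\tfrac12b(p_i)\big)^TH\,b(p).$$
Expanding $v_i^THv_j$ gives the first identity in (3.1), and $H_{ii}=0$ gives the second. The bound $|b(p)_k|\le(1+K\lambda)/|F|$ gives (3.2). Since $|w_i^Tw_j|\le g_i(p_i)+g_j(p_j)$, we obtain (3.3). □

**Lemma 3.3.** *Let Items 1 and 2 of Assumption 3.1 hold, and let $H\ne0$ be an error matrix. Then $|H|_\rho>0$, and there are integer powers of two $a_1,\dots,a_n$ such that:*

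1. *$\sum_ia_i\le C|H|_\rho/m$;*
2. *$[i,F]+[F,F]\le Ca_i$ for every frame $F$ whose nodes are all within $3\rho$ of $p_i$;*
3. *$|H_{ij}|\le C(a_i+a_j)$ whenever $i\sim j$.*

*Proof.* Put $h_i:=m^{-1}\sum_{k\sim i}|H_{ik}|$. Let $\|p_i-p_j\|\le3\rho$ and take a chain of frames from $i$ to $j$, with $F_{l+1}:=\{j\}$. The chain has diameter at most $(K+1)\rho$. Averaging (3.3) gives
$$[i,F_{t+1}]\le C\big([i,F_t]+[F_t,F_{t+1}]+[F_t,F_t]\big).$$
We iterate this at most $K$ times. Frames have at least $m/K$ nodes and consecutive sets are in range, so
$$|H_{ij}|\le C\Big(h_i+h_j+\frac1m\sum_{k:\,\|p_k-p_i\|\le(K+1)\rho}h_k\Big).$$
A ball of radius $(K+3)\rho$ contains at most $Cm$ nodes. Summing over pairs therefore gives
$$\sum_{\|p_i-p_j\|\le3\rho}|H_{ij}|\le C|H|_\rho.\tag{3.4}$$

Suppose that $|H|_\rho=0$, so that $H$ vanishes on pairs within $3\rho$. Take a path $i=i_0\sim i_1\sim\cdots$. We claim that $H_{ik}=0$ for all $k$ within $2\rho$ of $i_t$. This is clear for $t=0$. Given the claim for $t$, let $F$ be a frame in range of $i_{t+1}$, and let $k$ be within $2\rho$ of $i_{t+1}$. Then $[i,F]=[k,F]=[F,F]=0$, and (3.3) with $\lambda$ large gives $H_{ik}=0$. By connectivity $H=0$, a contradiction.

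Now let
$$u_i:=\frac1m\sum_k|H_{ik}|,\qquad a_i:=u_i+\frac1m\sum_ku_k,$$
where both sums run over the nodes within $3\rho$ of $p_i$. Item 1 follows from (3.4). Item 2 follows from $|F|\ge m/K$. Item 3 follows from Item 2 and (3.3), using a frame in range of $i$. Finally, $\sum_i a_i>0$, so we can increase each $a_i$ to a power of two while at most tripling the sum. □

### 3.2 Analysis of L1SDR

Let $\bar\phi(t):=s(\sigma|t|+\sigma't)$. Define $\psi_{ij}:=\phi_{ij}-\bar\phi$ if $i\sim j$, and $\psi_{ij}:=0$ otherwise. By Item 1 of Assumption 3.1, the Lipschitz constants of the $\psi_{ij}$ have row and column sums at most $Cd$.

The next lemma extends expander mixing to these nonlinear functions. It uses the tensor power device familiar from Grothendieck's inequality [14].

**Lemma 3.4.** *There is a function $\mu(\eta)$, depending only on $r$ and $K$, with $\mu(\eta)\to0$ as $\eta\to0$, such that the following holds under Assumption 3.1. If vectors $x_i$ $(i\in S)$ and $x'_j$ $(j\in T)$, of any dimension, satisfy $\|x_i\|\|x'_j\|\le a$ for all $i,j$, then*
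$$\Big|\sum_{i\in S,\,j\in T}\psi_{ij}(x_i^Tx'_j)\Big|\le\mu(\eta)\,a\,d\sqrt{|S||T|}.$$

*Proof.* By positive homogeneity we may assume that $a=1$ and that all vectors have norm at most one. For any matrix $Y$ and integer $k\ge0$,
$$\Big|\sum_{S\times T}Y_{ij}(x_i^Tx_j')^k\Big|=\Big|\sum_{S\times T}Y_{ij}\big\langle x_i^{\otimes k},(x_j')^{\otimes k}\big\rangle\Big|\le\|Y\|_2\sqrt{|S||T|}.$$
Given $\kappa>0$, choose a polynomial $\sum_kc_kt^k$ within $\kappa$ of $|t|$ on $[-1,1]$. Replacing $|t|$ by this polynomial changes our sum by at most $C\kappa d\min\{|S|,|T|\}$. So the lemma holds with the factor $C\kappa+(1+\sum_k|c_k|)\eta$. Let $\mu(\eta)$ be the infimum of this factor over $\kappa$. □

**Theorem 3.5.** *For all $r$, $K$ and $\epsilon>0$ there is an $\eta>0$ with the following property. Let Assumption 3.1 hold with this $\eta$, and let $0<\delta\le\sigma-|\sigma'|$. Suppose that every single node problem has margin $\delta$, that is,*
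$$Z_i(g)\ge\delta s\sum_{j\sim i}|g(p_j)|\quad\text{for all } i \text{ and all affine } g \text{ with } g(p_i)\ge0.\tag{3.5}$$
*Then every error matrix satisfies*
$$\Phi(H)\ge(\delta-\epsilon)\,s\,|H|_\rho.$$
*In particular, **L1SDR** is exact if $\epsilon<\delta$.*

*Proof.* Let $H\ne0$, and take the $a_i$ from Lemma 3.3. We share each entry between its two nodes by setting
$$y_{ij}:=\frac{a_i}{a_i+a_j}H_{ij}.$$
By positive homogeneity,
$$\Phi(H)=\sum_i\sum_{j\sim i}\phi_{ij}(y_{ij}),\qquad |H|_\rho=\sum_i\sum_{j\sim i}|y_{ij}|.\tag{3.6}$$

Choose a maximal set of nodes with mutual distances greater than $\rho$, and call them centers. Assign each node to a center within $\rho$. This partitions the nodes into clusters $Q$. Let $N_Q$ be the set of nodes within $2\rho$ of the center of $Q$, and let $A_Q:=\sum_{j\in N_Q}a_j$. The set $N_Q$ has at most $Cm$ nodes and contains all neighbors of nodes in $Q$. Each node lies in at most $C$ of these sets, so
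$$d\sum_QA_Q\le Cs|H|_\rho.\tag{3.7}$$

Fix $Q$ and apply Lemma 3.2 with a frame in range of its center. Write $g_i(p_j)=\gamma_i^T\hat p_j$, where $\hat p_j:=(1,(p_j-\bar p)/\rho)$. By (3.1), (3.2) and Lemma 3.3,
$$\|\gamma_i\|\le Ca_i,\qquad\|w_i\|^2\le Ca_i,\qquad\|\hat p_i\|\le C\qquad(i\in N_Q).\tag{3.8}$$
Put $z_{ij}:=g_i(p_j)$. Since $a_ia_j/(a_i+a_j)\le\sqrt{a_ia_j}$, equation (3.1) gives
$$|y_{ij}-z_{ij}|=\frac{|a_ig_j(p_i)-a_jg_i(p_j)-a_iw_i^Tw_j|}{a_i+a_j}\le C\sqrt{a_ia_j}\qquad(i,j\in N_Q).\tag{3.9}$$
Let $M\ge1$ be a parameter and $\mu:=\mu(\eta)$.

*Step 1: replacing $y$ by $z$ in the fluctuation.* We claim that
$$\Big|\sum_{i\in Q}\sum_{j\in N_Q}\big(\psi_{ij}(y_{ij})-\psi_{ij}(z_{ij})\big)\Big|\le C\big(M^{-1/2}+\sqrt M\mu\big)\,dA_Q.\tag{3.10}$$
If $a_i/a_j\notin[1/M,M]$, then $\sqrt{a_ia_j}\le M^{-1/2}(a_i+a_j)$. By (3.9) and the Lipschitz bounds, these pairs contribute at most $CM^{-1/2}dA_Q$.

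The other pairs form blocks $S_k\times T_l$ with $2^{|k-l|}\le M$, where
$$S_k:=\{i\in Q:a_i=2^k\},\qquad T_l:=\{j\in N_Q:a_j=2^l\}.$$
On such a block, with $a:=2^{\max\{k,l\}}$,
$$H_{ij}=\big(\gamma_i/\sqrt a,\ \sqrt a\,\hat p_i,\ w_i\big)^T\big(\sqrt a\,\hat p_j,\ \gamma_j/\sqrt a,\ -w_j\big).$$
Both vectors have norm at most $C\sqrt a$, and the factor $a_i/(a_i+a_j)$ is constant on the block. So Lemma 3.4 applies to $y_{ij}$. It also applies to $z_{ij}=\gamma_i^T\hat p_j$. The block contributes at most
$$C\mu d\,a\sqrt{|S_k||T_l|}\le C\mu d\,2^{|k-l|/2}\big(2^k|S_k|+2^l|T_l|\big).$$
The sum over the blocks is at most $C\sqrt M\mu\,dA_Q$, which proves (3.10).

Up to the error (3.10), the contribution of $Q$ to $\Phi(H)$ is thus $\sum_{i\in Q}V_i$, where
$$V_i:=\sum_{j\sim i}\big(\bar\phi(y_{ij})+\psi_{ij}(z_{ij})\big).$$

*Step 2: light nodes.* Call $i\in Q$ *light* if $a_i\le MA_Q/m$. We have $\bar\phi(t)\ge\delta s|t|$. Applying Lemma 3.4 to $z_{ij}=\gamma_i^T\hat p_j$, with $i$ light and $j\in N_Q$, gives
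$$\sum_{i\text{ light}}V_i\ge\delta s\sum_{i\text{ light}}\sum_{j\sim i}|y_{ij}|-CM\mu\,dA_Q.$$

*Step 3: heavy nodes.* For any other $i\in Q$ we write
$$V_i=Z_i(g_i)+\sum_{j\sim i}\big(\bar\phi(y_{ij})-\bar\phi(z_{ij})\big).$$
By (3.1) we have $g_i(p_i)\ge0$, so (3.5) applies to $g_i$. Since $\bar\phi$ is $2s$-Lipschitz and $\delta\le1$,
$$V_i\ge\delta s\sum_{j\sim i}|y_{ij}|-3s\sum_{j\sim i}|y_{ij}-z_{ij}|.$$
By (3.9), the Cauchy–Schwarz inequality and $A_Q<ma_i/M$, the subtracted term is at most
$$Cs\sqrt{a_i\,m\,A_Q}\le CM^{-1/2}d\,a_i.$$

We add the three estimates, sum over $Q$, and use (3.6) and (3.7):
$$\Phi(H)\ge\big(\delta-C(M^{-1/2}+M\mu(\eta))\big)\,s|H|_\rho.$$
Now choose $M$ large and then $\eta$ small. Exactness follows from Lemmas 2.1 and 3.3. □

## 4 Random Networks

**Assumption 4.1.** *The dimension $r\ge2$ and the probabilities $q_0+q_L+q_W=1$ are fixed.*

1. *The nodes are independent and uniform in a domain $\mathcal D$, in one of two regimes:*
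   - *(A) $\mathcal D$ is a fixed convex body of volume one, and $\rho$ is fixed;*
   - *(B) $\mathcal D=[0,1]^r$, $\rho\to0$, and $\rho=n^{-\beta+o(1)}$ with $0\le\beta\le1/r$.*
2. *Each pair $i\sim j$ is measured independently with probability $s=s(n)\in(0,1]$. Each measured pair independently receives the label $\ell$ with probability $q_\ell$.*
3. *With $m:=n\omega_r\rho^r$ and $d:=sm$, we have $d/\log n\to c\in(0,\infty]$.*

Regime (A) includes uniform sampling of all pairs. Regime (B) with $s=1$ is the unit disk model.

### 4.1 The Threshold

A node at $x$ sees the rescaled neighborhood $\Omega_x:=\mathbb B\cap\rho^{-1}(\mathcal D-x)$. We sort these shapes into types $k$.

- In regime (A) there is one type. We set $\mathcal O_0:=\{\Omega_x:x\in\mathcal D\}$ and $\theta_0:=1$.
- In regime (B), a node has type $k\in\{0,\dots,r\}$ if exactly $k$ of its coordinates are within $\rho$ of $\{0,1\}$. The family $\mathcal O_k$ consists of the sets $\{u\in\mathbb B:u_l\ge-b_l,\ l\le k\}$, $b\in[0,1]^k$, and their images under permutations and sign changes of the coordinates. We set $\theta_k:=1-k\beta$.

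In both regimes the expected number of nodes of type $k$ is $n^{\theta_k+o(1)}$.

A *score* is a continuous function $f$ on $\mathbb B\times\{0,L,W\}$. Define
$$Z_i^f:=\sum_{j:\,ij\in E}f\Big(\frac{p_j-p_i}\rho,\ell_{ij}\Big),\qquad \Psi_{\Omega,f}(t):=\frac1{\omega_r}\int_\Omega\sum_\ell q_\ell\big(1-e^{-tf(u,\ell)}\big)\,du.$$
Let $\mathcal F$ be a set of scores that is compact in the uniform norm and has $\Psi'_{\Omega,f}(0)>0$ for all shapes $\Omega$ and all $f\in\mathcal F$. Put
$$I_k(\mathcal F):=\inf_{\Omega\in\mathcal O_k,\ f\in\mathcal F}\ \sup_{t\ge0}\Psi_{\Omega,f}(t),\qquad c(\mathcal F):=\max_k\frac{\theta_k}{I_k(\mathcal F)}.\tag{4.1}$$
The supremum is positive and lower semicontinuous on a compact parameter set, so $I_k(\mathcal F)>0$. In regime (B), taking $b=0$ shows that $I_k(\mathcal F)\le2^{-k}$.

Now suppose that
$$|\tau-q_L|<q_0-q_W.\tag{4.2}$$
Then $\sum_\ell q_\ell\phi_\ell(t)=(q_0-q_W)|t|+(\tau-q_L)t$ is positive for $t\neq0$. We may therefore define
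$$\boxed{c_{\rm sdp}:=c\Big(\big\{(u,\ell)\mapsto\phi_\ell(g(u))\ :\ g\text{ affine},\ g(0)\ge0,\ \max_{\mathbb B}|g|=1\big\}\Big).}$$
For $\tau=0$, condition (4.2) says that $q_L+q_W<1/2$. For $\tau=q_L$ it says that $q_W<q_0$. If $q_W=0$ it reads $2q_L-1<\tau<1$, which can be met for every $q_L<1$.

**Theorem 4.2.** *Let Assumption 4.1 and (4.2) hold.*

1. *If $c>c_{\rm sdp}$, there are constants $C,\kappa>0$, independent of $n$, such that the following holds w.h.p. The program **L1SDR** is exact. For every admissible $\Delta$ and every $\xi$, each minimizer $X$ satisfies*
$$s\,|\mathcal K(X)-\bar D|_\rho\le C\sum_{ij\in E}|\xi_{ij}|.$$
*Both conclusions remain true if an adversary relabels as wild any set of measured pairs with at most $\kappa d$ pairs at each node.*
2. *If $c<c_{\rm sdp}$, then w.h.p. some node is not locatable, and **L1SDR** is not exact.*

The proof follows two lemmas, one on the geometry and one on single nodes.

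### 4.2 Frames

The next proof adapts the cell argument for connectivity of random geometric graphs [16].

**Lemma 4.3.** *Let Assumption 4.1 hold. In regime (B), suppose also that $2^{-k}c>\theta_k$ for all $k$. Then, for some constant $K$, Items 1 and 2 of Assumption 3.1 hold w.h.p.*

*Proof.* Fix a finite $c'\in(0,c)$, chosen in regime (B) so that $2^{-k}c'>\theta_k$ for all $k$. For large $n$ we have $m\ge d\ge c'\log n$. Item 1 follows from the Chernoff bound, with a union bound over the nodes and over a cover of $\mathcal D$ by $O(n)$ balls of radius $\rho$ with bounded overlap.

In regime (A), cover $\mathcal D$ by finitely many balls of radius $\rho/10$ centered in $\mathcal D$. By the law of large numbers, w.h.p. the nodes in each ball form a frame. Following the segment from $p_i$ to $p_j$ in steps of at most $\rho/10$ gives the required chains, and also connectivity.

In regime (B), choose $\epsilon\in(0,1/3)$ so small that
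$$(1-3\epsilon)(1-\epsilon)^{r+1}2^{-k}c'>\theta_k\quad\text{for all }k.\tag{4.3}$$
Put $\rho':=(1-\epsilon)\rho$ and $\Lambda:=4^r+5$. We use three further constants, chosen in this order: a small $\kappa\le\epsilon/\sqrt r$, a large integer $M$, and a small $\zeta>0$.

Divide the cube into equal cubic cells of side $h\in[\kappa\rho/2,\kappa\rho]$, and divide each cell into $M^r$ equal subcubes. A subcube is *occupied* if it has at least $\zeta m$ nodes. A cell is *good* if at least $\epsilon M^r$ of its subcubes are occupied, and *bad* otherwise.

*Each good cell contains a frame.* Take $\lceil\zeta m\rceil$ nodes from each occupied subcube. A slab of width $2h/M$ meets $O(M^{r-1})$ subcubes, which is at most $\epsilon M^r/2$ for large $M$. Hence the chosen nodes have variance at least $h^2/(2M^2)$ in every direction.

We *link* the centers of two good cells if they are within $\rho'$. The corresponding frames are then in range. Likewise, a node within $\rho'$ of a good center is in range of its frame.

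*Bad regions are small.* Consider a bounded number of given cells, of total volume $V$. If all are bad, then some union of their subcubes has volume at least $(1-\epsilon)V$ and contains at most $\zeta mM^rV/h^r$ nodes. There are boundedly many such unions. A binomial variable with mean $\nu$ is at most $b$ with probability at most $\exp(b\log(1/\epsilon)-(1-\epsilon)\nu)$. So, for small $\zeta$, the cells are all bad with probability $O(e^{-(1-3\epsilon)nV})$.

For $x\in\mathcal D$, call $\mathcal D\cap(x+[-\Lambda\rho,\Lambda\rho]^r)$ its *window*. Let $k=k(x)$ count the coordinates of $x$ within $\Lambda\rho$ of $\{0,1\}$. The windows with a given $k$ contain $O(\rho^{k-r})\le n^{\theta_k+o(1)}$ different collections of cells. By (4.3), w.h.p. the bad cells inside every window have total volume less than $(1-\epsilon)2^{-k}\omega_r\rho'^r$.

The cells that meet the boundary of a convex subset of a window have total volume $O(\kappa\rho^r)$. For small $\kappa$ we conclude:

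> (G) A union of at most $4^r$ disjoint convex subsets of the window of $x$, with total volume at least $2^{-k(x)}\omega_r\rho'^r$, contains a good center.

In particular, every point of $\mathcal D$ is within $\rho'$ of a good center.

*Nearby good cells are joined by short chains.* Fix $x$, and consider the link graph on the good centers within $\ell_\infty$ distance $(\Lambda-1)\rho$ of $x$. We first show that each component $\mathcal A$ extends beyond $\ell_\infty$ distance $(\Lambda-2)\rho$. Suppose not.

- If $k=0$, take the outward open half-balls of radius $\rho'$ at centers of $\mathcal A$ with largest and smallest first coordinate.
- If $k\ge1$, we may assume that the first $k$ coordinates of $x$ are near $0$. Take $y\in\mathcal A$ with largest first coordinate, and the sector $\{u:\|u-y\|<\rho',\ u_l>y_l\ (l\le k)\}$.

By (G) the chosen set contains a good center. This center is linked to $\mathcal A$, which contradicts extremality.

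Now suppose that two different components $\mathcal A,\mathcal A'$ both come within $4\rho$ of $x$. For $t\in\{4\rho,5\rho,\dots,(4^r+3)\rho\}$, let
$$\Gamma_t:=\{u\in\mathcal D:\|u-x\|_\infty=t\}.$$
This is a union of facets of a box, with at least one facet for each coordinate. It is connected because $r\ge2$.

Links of both components meet $\Gamma_t$. So $\Gamma_t$ contains a point within $\rho'/2$ of $\mathcal A$. It also contains a point within $\rho'/2$ of $\mathcal A'$, which is farther than $\rho'/2$ from $\mathcal A$. Hence some $u_t\in\Gamma_t$ has distance exactly $\rho'/2$ from $\mathcal A$. The open ball of radius $\rho'/2$ about $u_t$ contains no good center, since such a center would be linked to $\mathcal A$ without belonging to it. These $4^r$ balls are disjoint, and each meets $\mathcal D$ in volume at least $4^{-r}\omega_r\rho'^r$. This contradicts (G).

Taking $x=p_i$ gives the chains in Item 2, with length bounded by the number of cells in a window. Finally, every point of $\mathcal D$ is within $\rho$ of a node. So any two nodes are joined by a sequence of nodes with steps at most $3\rho$, and the graph of $R$ is connected. □

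### 4.3 Single Nodes

**Lemma 4.4.** *Let Assumption 4.1 hold, and let $\mathcal F$ be as in (4.1).*

1. *If $c>c(\mathcal F)$, there is $\delta_0>0$ such that w.h.p. $Z_i^f\ge\delta_0d$ for all $i$ and all $f\in\mathcal F$.*
2. *If $c<c(\mathcal F)$, there are $f\in\mathcal F$ and $\epsilon>0$ such that w.h.p., for at least $n^\epsilon$ nodes $i$, either $Z_i^f<0$ or all terms of $Z_i^f$ vanish.*

*Proof.* Given $p_i=x$, the other nodes contribute independently to $Z_i^f$. Therefore
$$\mathbb E\big[e^{-tZ_i^f}\mid p_i=x\big]=\Big(1-\frac dn\Psi_{\Omega_x,f}(t)\Big)^{n-1}.\tag{4.4}$$

For Item 1, choose a finite $c'<c$ and $\epsilon>0$ with $c'I_k(\mathcal F)>\theta_k+3\epsilon$ for all $k$. By compactness there is $T<\infty$ such that, for each $\Omega\in\mathcal O_k$ and $f\in\mathcal F$, some $t\le T$ has $c'\Psi_{\Omega,f}(t)>\theta_k+3\epsilon$. Let $\delta_0:=\epsilon/(2Tc')$. For a node of type $k$ and large $n$, Markov's inequality and (4.4) give
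$$\mathbb P\big(Z_i^f\le2\delta_0d\mid p_i\big)\le n^{-\theta_k-\epsilon}.$$
So w.h.p. $Z_i^f>2\delta_0d$ for all $i$ and all $f$ in any fixed finite subset of $\mathcal F$. All degrees are w.h.p. at most $Kd$ for a constant $K$. A net of mesh $\delta_0/K$ therefore proves Item 1.

For Item 2, note that $d=O(\log n)$. Choose $k$, $\Omega\in\mathcal O_k$ and $f$ such that $\Psi:=\Psi_{\Omega,f}$ has $c\sup_t\Psi(t)<\theta:=\theta_k$.

Suppose first that $f(\cdot,\ell)$ is negative on a subset of $\Omega$ of positive volume, for some $\ell$ with $q_\ell>0$. Then $\Psi$ is strictly concave and tends to $-\infty$. Fix $t$ slightly larger than its maximizer, and $\epsilon>0$, so that
$$\Psi'(t)<0,\qquad c\big(\Psi(t)-t\Psi'(t)\big)<\theta-3\epsilon.$$
By continuity these inequalities hold uniformly for the shapes $\Omega_x$, $x\in A$, where $A\subseteq\mathcal D$ satisfies $N:=n\operatorname{vol}(A)=n^{\theta+o(1)}$. In regime (A), the set $A$ is a neighborhood of a point. In regime (B), we prescribe $k$ coordinates to within a small multiple of $\rho$ and keep the others in $[1/4,3/4]$.

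Define
$$\mathcal L_i:=\frac{e^{-tZ_i^f}}{\mathbb E[e^{-tZ_i^f}\mid p_i]},\qquad G_i:=\{p_i\in A,\ Z_i^f<0,\ \mathcal L_i\le n^{\theta-2\epsilon}\},\qquad Y:=\sum_i\mathcal L_i\mathbf 1_{G_i}.$$
Condition on $p_i=x\in A$ and reweight the law by $\mathcal L_i$. Then $Z_i^f$ is still a sum of independent terms, with mean $d(\Psi'_{\Omega_x,f}(t)+o(1))$ and variance $O(d)$. By (4.4),
$$\log\mathcal L_i=-tZ_i^f+d\,\Psi_{\Omega_x,f}(t)+o(1).$$
Thus $G_i$ has reweighted probability $1-o(1)$, and $\mathbb EY=(1-o(1))N$.

For the second moment, condition on $p_i,p_j\in A$, and call the pair *near* if $\|p_i-p_j\|\le2\rho$. A third node is measured by both with probability $O(sd/n)$ if the pair is near, and with probability zero otherwise. The pair $ij$ itself is measured with probability at most $s$, and only if it is near. Multiplying over the nodes as in (4.4) gives
$$\mathbb E[\mathcal L_i\mathcal L_j\mid p_i,p_j]\le\exp\big(O(d^2/n)+O(sd)\mathbf 1_{\rm near}\big).$$
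This is $1+o(1)$ for pairs that are not near. If $m\ge n^\epsilon$, it is $1+o(1)$ for all pairs, since $sd=d^2/m$. If $m<n^\epsilon$, we instead use $\mathcal L_i\mathbf 1_{G_i}\le n^{\theta-2\epsilon}$ and $\mathbb E[\mathcal L_j\mid p_i,p_j]=O(1)$. The near pairs then contribute $O(Nm\,n^{\theta-2\epsilon})=o(N^2)$ to $\mathbb EY^2$. The diagonal terms contribute at most $Nn^{\theta-2\epsilon}=o(N^2)$.

Hence $\mathbb EY^2\le(1+o(1))N^2$, and w.h.p. $Y\ge N/2$. Each term of $Y$ is at most $n^{\theta-2\epsilon}$, so at least $n^\epsilon$ of the events $G_i$ occur.

In the remaining case, $\sup_t\Psi(t)=\omega_r^{-1}\int_\Omega\sum_\ell q_\ell\mathbf 1_{f\ne0}$. Replace each factor $e^{-tf}$ by $\mathbf 1_{f=0}$, and replace the event $Z_i^f<0$ by the event that all terms vanish. This event has reweighted probability one, and the moment estimates are unchanged. □

*Proof of Theorem 4.2.* Let $c>c_{\rm sdp}$. In regime (B) we have $I_k\le2^{-k}$, so Lemma 4.3 applies in both regimes and gives $K$.

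Put $\sigma:=q_0-q_W$ and $\sigma':=\tau-q_L$. Given the positions, $B$ and $B'$ have means $s\sigma R$ and $s\sigma'R$. Each has independent bounded entries above the diagonal, with row variance sums $O(d)$. By (1.1), their deviations have spectral norm $O(\sqrt d+\sqrt{\log n})=o(d)$ w.h.p. So Item 3 of Assumption 3.1 holds w.h.p. for every fixed $\eta$.

For affine $g$ with $g(p_i)\ge0$, Lemma 4.4 gives
$$Z_i(g)\ge\delta_0d\max_{\|p-p_i\|\le\rho}|g(p)|\ge\frac{\delta_0}K\,s\sum_{j\sim i}|g(p_j)|.$$
Thus (3.5) holds with $\delta:=\min\{\delta_0/K,\ \sigma-|\sigma'|\}$. By Theorem 3.5, $\Phi(H)\ge\frac\delta2s|H|_\rho$ for all error matrices.

Relabelling the pair $ij$ lowers $\Phi(H)$ by at most $2|H_{ij}|$. By Lemma 3.3, relabelling at most $\kappa d$ pairs at each node lowers it by at most
$$C\kappa d\sum_ia_i\le C'\kappa s|H|_\rho.$$
For small $\kappa$ we still have $\Phi(H)\ge\frac\delta4s|H|_\rho$. Lemmas 2.1 and 3.3 now prove Item 1.

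Let $c<c_{\rm sdp}$. Since $|\tau|<1$, each $\phi_\ell$ vanishes only at zero, so almost surely no measured pair has score zero. Lemma 4.4 therefore gives w.h.p. either an isolated node, or a node $i$ and an affine $g$ with $g(p_i)\ge0$ and $Z_i(g)<0$. In the second case we add a small positive constant to $g$. Lemma 2.2 then proves Item 2. □

### 4.4 Comparison with All Methods

For $q_W<q_0$, let $f_0$ be the score that equals $1$ on inliers, $0$ on long pairs and $-1$ on wild pairs. Since
$$\sup_{t\ge0}\big[q_0(1-e^{-t})+q_W(1-e^t)\big]=(\sqrt{q_0}-\sqrt{q_W})^2,$$
we have
$$c_{\rm low}:=c(\{f_0\})=\frac{\max_k\theta_k/v_k}{(\sqrt{q_0}-\sqrt{q_W})^2},\qquad v_k:=\min_{\Omega\in\mathcal O_k}\frac{\operatorname{vol}(\Omega)}{\omega_r}.$$
In regime (B), $v_k=2^{-k}$.

In the unit disk model this constant is reached by one small semidefinite program followed by single node problems. The pattern of propagation followed by refinement is borrowed from geometric community detection [10].

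A *consensus fit* of a node to a set of placed neighbors trilaterates from every affinely independent $(r+1)$-subset. It returns a candidate that matches the most measurements exactly, or an arbitrary point if there is no candidate.

**Algorithm 4.1** (Propagation and Refinement)

1. Solve **L1SDR** with $\tau=0$ on the neighbors of node 1, and place them by factoring the solution.
2. While unplaced nodes remain, take one with the most placed neighbors, breaking ties by index. Place it by a consensus fit to those neighbors.
3. Output, for every node, its consensus fit to all its neighbors as placed in Steps 1 and 2.

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\xi=0$.*

1. *Suppose that $q_W\ge q_0$, or that $q_W<q_0$ and $c<c_{\rm low}$. Then there is a randomized choice of admissible $\Delta$ for which every estimator returns $\bar X$ with probability at most $1/2+o(1)$.*
2. *If $q_W<q_0$ and $\tau=q_L$, then $c_{\rm sdp}\le40\cdot4^r\,c_{\rm low}$.*
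3. *Suppose that $s=1$, $q_L=0$, $q_W<q_0$ and $c_{\rm low}<c<\infty$. Then w.h.p., for every admissible $\Delta$, Algorithm 4.1 carried out exactly returns the nodes up to a rigid motion.*

*Proof.* For Item 1, let $p'$ be the point obtained from $p$ by flipping the $n$th binary place of its first coordinate. Off a null set, this is a volume preserving involution. W.h.p., replacing any one $p_i$ by $p_i'$ keeps it in $\mathcal D$ and leaves $R$ unchanged.

The adversary chooses a node $i$ and a set of wild pairs at $i$, called *decoys*. It reports $\|p_i'-p_j\|^2$ on each decoy $ij$, and $(\operatorname{diam}\mathcal D)^2$ on every other outlier. Consider the swap that exchanges $p_i$ with $p_i'$ and exchanges the inliers at $i$ with the decoys. The swap preserves $E$ and $D$, and almost surely changes $\bar X$. An estimator is therefore correct for at most one of the two outcomes. It remains to choose $i$ and the decoys so that, w.h.p., the swap changes the probability density by a factor $1+o(1)$.

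If $q_W\ge q_0$, take $i=1$ and make each wild pair at $i$ a decoy independently with probability $q_0/q_W$, using no decoys if $q_W=0$. The density is then unchanged.

Otherwise, call a node *vulnerable* if it has at least as many wild pairs as inliers. By Lemma 4.4 there are w.h.p. at least $n^\epsilon$ such nodes. Choose $i$ uniformly among them. Choose the decoys uniformly, equal in number to the inliers at $i$. The swap preserves the number of labels of each kind, both at $i$ and overall. It changes the number of vulnerable nodes by at most the degree of $i$, which is w.h.p. $O(\log n)$. So the density changes by a factor $1+o(1)$.

For Item 2, fix a shape $\Omega$ and scale $g$ so that $\max_\Omega|g|=1$. With $\tau=q_L$,
$$\sum_\ell q_\ell\phi_\ell(g)=(q_0-q_W)|g|,\qquad\sum_\ell q_\ell\phi_\ell(g)^2\le5(q_0+q_W)|g|\quad\text{on }\Omega.$$
Use $1-e^{-x}\ge x-x^2$ for $|x|\le1$, and take $t=(q_0-q_W)/(10(q_0+q_W))$. This gives
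$$\sup_t\Psi(t)\ge\frac{(q_0-q_W)^2}{20(q_0+q_W)}\cdot\frac1{\omega_r}\int_\Omega|g|\ \ge\ \frac{(\sqrt{q_0}-\sqrt{q_W})^2}{20\,\omega_r}\int_\Omega|g|.$$
If $u^*\in\Omega$ has $|g(u^*)|=1$, then $|g|\ge1/2$ on $\frac34u^*+\frac14\Omega\subseteq\Omega$. Hence $\int_\Omega|g|\ge4^{-r}\operatorname{vol}(\Omega)/2$, and Item 2 follows from (4.1).

For Item 3 we are in regime (B), with $m=d\sim c\log n$. W.h.p. the range ball of node 1 lies in the cube, and the number of its neighbors tends to infinity. Conditionally on $p_1$ and on which nodes they are, these neighbors are independent and uniform in that ball. After rescaling, they satisfy Assumption 4.1 in regime (A) with $c=\infty$. By Theorem 4.2, Step 1 is correct w.h.p.

Since $c>c_{\rm low}\ge\max_k2^k\theta_k$, Lemma 4.3 applies. We claim that each node chosen in Step 2 has at least $m/K-1$ placed neighbors. Suppose that at some stage no unplaced node has that many. Then node 1 is placed. Moreover, if a node and all its neighbors are placed, the chains of frames show that every node within $3\rho$ of it is placed. By connectivity all nodes are placed, which proves the claim.

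The order in Step 2 depends only on the positions. Let $b_i\ge m/K-1$ be the number of earlier neighbors of a node $i$ placed in that step. Call $i$ *unlucky* if, among those $b_i$ pairs, inliers outnumber outliers by less than $(q_0-q_W)b_i/2$. Different nodes use disjoint sets of pairs. Given the positions, these events are therefore independent, and by Hoeffding's inequality each has probability at most $n^{-\epsilon}$ for some $\epsilon>0$. Degrees are $O(\log n)$, so w.h.p. no node has more than $\lceil2/\epsilon\rceil$ unlucky neighbors.

The nodes are almost surely in general position. A wrong candidate thus matches at most $r$ inlier measurements to correctly placed neighbors. So a consensus fit is correct whenever such measurements outnumber all the others by more than $r$. By induction, Step 2 correctly places every node that is not unlucky. By Lemma 4.4 applied to $f_0$, inliers outnumber outliers by at least $\delta_0d$ at every node. Each node has boundedly many misplaced neighbors, so Step 3 is correct for all nodes. □

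## 5 Conclusion

The semidefinite constraint splits every error matrix into single node errors and a Gram matrix controlled by them. On spectrally regular, well spread networks, this transfers the robustness of the single missing node problem to the full completion problem. On the random networks of Assumption 4.1, it gives the sharp threshold of **L1SDR**. For large enough $c$ and $\tau=q_L$, the relaxation succeeds on the whole region $q_W<q_0$, outside which no method succeeds.

The threshold results are asymptotic, and we have not treated the critical case $c=c_{\rm sdp}$. We have shown that $c_{\rm low}$ is attainable only for unit disk networks with $q_L=0$. The exact threshold for arbitrary methods remains open when pairs are subsampled or long outliers are present.
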